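# A Short Deterministic Analysis of Approximate Bounding With Pairwise Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of a very large dataset is cheaper to select when many points can be accepted or rejected at once. The approximate bounding algorithm of Böther, Sebastian, Awasthi, Klimovic and Ramalingam makes such decisions from sampled neighborhoods. Their main theorem gives the approximation factor $1/(2(1+\gamma(1-p^2)))$, where $p$ is the sampling rate and $\gamma$ bounds a ratio of utilities. Its success probability depends on the degrees and similarities in the graph. We prove this theorem with one potential function and no probabilistic argument. The same proof gives the stronger factor $1/(2-1/\gamma)\ge 1/2$ for every outcome of the sampling.

## 1 Introduction

A good training subset should contain useful points and few near-duplicates. Pairwise submodular functions express both goals by rewarding each chosen point and penalizing each chosen pair of similar points. The greedy algorithm optimizes such functions well [7], but it selects one point at a time, which is too slow for billions of points.

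Böther et al. [1] therefore precede the greedy algorithm with a parallel *bounding* phase that selects and discards points in batches. Its approximate version inspects only a sample of each neighborhood, so it can make wrong decisions. Their analysis limits the loss by estimating the sampling error.

We show that this error need not be estimated. Complete the current selection to the target size using the remaining points of largest marginal gain. Whatever is sampled, the next step selects only points inside this completion and discards only points outside it. A potential that the completion maximizes therefore never decreases. It starts at or above the optimum and ends at twice the value of the output.

This paper contributes the following.

- We give a short, self-contained proof of the main theorem of [1]. It uses no concentration inequality, no guarantee for exact bounding, and no guarantee for the greedy algorithm.
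- The proof improves the factor to $1/(2-1/\gamma)$ and the success probability to one. It covers every sampling rule and needs no assumption on degrees or on the range of the similarities.

## 2 Prior Work

**Bounding.** The algorithm and the theorem we reprove are due to Böther et al. [1, Theorem 4.6]. Theirs is the only earlier proof we know of. It views approximate bounding as exact bounding for a surrogate objective and invokes a $1/2$-guarantee for exact bounding followed by greedy. It then compares the two objectives through Hoeffding's inequality, a union bound, and an estimate of a utility ratio.

**Greedy selection and curvature.** Conforti and Cornuéjols [3] prove that greedy achieves $1/(1+c)$ over a matroid when the objective has total curvature $c$. Our factor is the same expression with $c=1-1/\gamma$, and crediting each selected point with a guaranteed share of its value is their idea. The completion by largest marginal gains appears in the residual random greedy algorithm of Buchbinder et al. [2], which selects a uniformly random point from it. Bounding can select a whole batch that is far from uniformly random. For general submodular functions, a single batch of $k$ points guarantees only $1-c+c/k$; see Neagu et al. [6, Theorem 5]. The pairwise structure is what gives a constant here.

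**Pairwise objectives.** Maximizing a monotone pairwise submodular function is weighted maximum $k$-vertex cover with loops allowed; see Manurangsi [5] for pruning by degree in that problem. A folklore double count shows that the $k$ vertices of largest weighted degree give a $1/2$-approximation. Our proof extends this count to gains that are recomputed between batches. It does so by replacing a quadratic function with a symmetric bilinear one, a classical device used, for example, by Konno [4].

**Limitations of the earlier analysis.** The factor in [1] tends to zero as $\gamma$ grows with $p<1$ fixed, and the probability bound is vacuous on large sparse graphs. In addition, [1, Appendix B] applies Hoeffding's inequality with the range $[a,b]$ of the non-zero similarities, although an unsampled neighbor contributes $0$. That step does not justify the stated probability. Our proof bypasses it and establishes the theorem as stated.

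## 3 Centralized Subset Selection

Let $V$ be a finite ground set with utilities $u(v)$. Let $(V,E)$ be an undirected graph without loops, with similarities $s(x,y)\ge0$ on its edges. For parameters $\alpha>0$ and $\beta\ge0$, the objective of [1] is

$$\alpha\sum_{v\in S}u(v)-\beta\sum_{\{x,y\}\in E,\ x,y\in S}s(x,y).$$

Put $w(x,y)=\frac{\beta}{\alpha}s(x,y)$ on edges and $w(x,y)=0$ otherwise. For sets $X,Y\subseteq V$, which may overlap, write

$$u(X)=\sum_{x\in X}u(x),\qquad w(X,Y)=\sum_{x\in X}\sum_{y\in Y}w(x,y),$$

and abbreviate $w(\{v\},Y)$ to $w(v,Y)$. Dividing the objective by $\alpha$ changes neither the algorithm nor any approximation factor, so we work with

$$f(S)=u(S)-\tfrac12 w(S,S).$$

Note that $f(S)\le u(S)$. Given a budget $1\le k\le|V|$, let $S^*$ maximize $f$ among sets of size $k$. As in [1, Section 3], $f$ is monotone, so $f(S^*)\ge f(\emptyset)=0$.

**Definition 3.1 (Utility Ratio).** The instance has *utility ratio at most* $\gamma\in[1,\infty]$ if

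$$u(v)-w(v,V)\ \ge\ u(v)/\gamma\qquad\text{for all }v\in V. \tag{1}$$

For finite $\gamma$, this is the hypothesis of [1] with its denominator cleared. With $1/\infty=0$, the case $\gamma=\infty$ is monotonicity alone (see Appendix A).

## 4 Subset Selection With Bounding

We recall the algorithm of [1] in Sections 4.1 and 4.2 and state its guarantee in Section 4.3.

### 4.1 Exact Bounding

A *state* consists of a set $A$ of selected points and a disjoint set $R$ of remaining points. The remaining budget is $r=k-|A|$. Initially $A=\emptyset$ and $R=V$.

**Definition 4.1 (Minimum and Maximum Utility).** For $v\in R$,

$$U_{\min}(v)=u(v)-w(v,A\cup R),\qquad U_{\max}(v)=u(v)-w(v,A).$$

Thus $U_{\max}(v)$ is the marginal gain $f(A\cup\{v\})-f(A)$. For a function $U$ on $R$, let $U^r$ be its $r$-th largest value, counted with multiplicity. Exact bounding selects $v$ when $U_{\min}(v)>U_{\max}^r$ and discards $v$ when $U_{\max}(v)<U_{\min}^r$.

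### 4.2 Approximate Bounding

Approximate bounding uses a sampled estimate in place of $U_{\min}$.

**Definition 4.2 (Expected Utility).** For $v\in R$ and a sample $N_v\subseteq R$ of its remaining neighbors,

$$U_{\exp}(v)=u(v)-w(v,A)-w(v,N_v).$$

The only property of this estimate that we use is

$$U_{\exp}(v)\le U_{\max}(v). \tag{2}$$

**Steps.** The algorithm takes three kinds of steps, each only while $r\ge1$.

- **Grow** moves every $v\in R$ with $U_{\exp}(v)>U_{\max}^r$ to $A$.
- **Shrink** discards every $v\in R$ with $U_{\max}(v)<U_{\exp}^r$.
- **Greedy** moves one point of $R$ with largest $U_{\max}$ to $A$.

The bounding phase repeats Shrink and Grow until a pass changes nothing. It terminates because every change makes $R$ smaller. Greedy steps then extend $A$ until $r=0$, and the output is $S=A$. This combination of bounding and centralized greedy is the setting of [1, Section 4.3].

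The description in [1] also subsamples $A$ if it exceeds the budget. Our proof shows that the steps above never cause this.

### 4.3 Theoretical Analysis of Approximate Bounding

**Theorem 4.3.** *Suppose the instance has utility ratio at most $\gamma\in[1,\infty]$. For every choice of the samples, the algorithm outputs a set $S$ of size $k$ with*

$$f(S)\ \ge\ \frac{f(S^*)}{2-1/\gamma}.$$

The factor tends to $1$ as $\gamma\to1$ and is never below $1/2$. The samples may be uniform or weighted, and they may be reused or redrawn at each step. Exact bounding is the case in which all remaining neighbors are sampled. The full proof is in Appendix B.

**Corollary 4.4 (Theorem 4.6 of [1]).** *Let the non-zero similarities lie in $[a,b]$, and let $k_g$ be the minimum degree. Let $\gamma>1$ satisfy $U_{\max}(v)/U_{\min}(v)\le\gamma$ for all $v$ in the initial state. Sample each neighbor independently with probability $p$. Then, with probability at least*

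$$1-|V|\exp\!\Big(-p^2(1-p)^2k_g\frac{a^2}{(b-a)^2}\Big),$$

*the output $S$ has size $k$ and satisfies*

$$f(S)\ \ge\ \frac{f(S^*)}{2\big(1+\gamma(1-p^2)\big)}.$$

*Proof.* Initially $U_{\max}(v)=u(v)$ and $U_{\min}(v)=u(v)-w(v,V)$, and the latter is non-negative by monotonicity. The hypothesis therefore gives (1). Since $f(S^*)\ge0$ and $2-1/\gamma\le 2\le 2(1+\gamma(1-p^2))$, Theorem 4.3 gives the conclusion with probability one. ∎

## 5 Discussion

The guarantee for approximate bounding comes from the way its thresholds respect the order of the marginal gains. Sampling can change the number of rounds and the set returned, but it cannot push the value below half of the optimum. This also covers the similarity-weighted sampling that [1] evaluates experimentally.

No guarantee valid for all samples can exceed $(1+1/\gamma)/2$ (Appendix C). Hence $1/2$ is the best such constant that is independent of $\gamma$. We do not determine the best factor for each finite $\gamma$. Like the theorem of [1], ours does not cover finishing with the partition-based distributed greedy algorithm of that paper.

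## A Monotonicity and the Utility Ratio

The smallest marginal gain of a point $v$ is

$$f(V)-f(V\setminus\{v\})=u(v)-w(v,V),$$

which is its initial minimum utility. So $f$ is monotone exactly when all initial minimum utilities are non-negative. Whenever the ratio in Corollary 4.4 is defined, its denominator is therefore positive, and clearing it gives (1).

This sign condition is part of the setting of [1] and cannot be dropped from its theorem. Take two points of utility $1$ joined by an edge with $w=3$, and let $k=2$. Both ratios are negative, hence below $\gamma$. But $f(S)=f(S^*)=-1$, so $f(S)\ge\rho f(S^*)$ fails for every $\rho<1$.

## B Proof of Theorem 4.3

Fix any choice of the samples. Call $B$ a *completion* of the state $(A,R)$ if $A\subseteq B\subseteq A\cup R$ and $|B|=k$. Define

$$F(A,B)=u(A)+u(B)-w(A,B),\qquad \Phi=\max_{B\text{ a completion}}F(A,B).$$

**A best completion survives each step.** Consider a step from a state that has a completion. For $T\subseteq R$,

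$$F(A,A\cup T)=F(A,A)+\sum_{v\in T}U_{\max}(v).$$

So $\Phi$ is attained at $B=A\cup T$, where $T$ consists of $r$ points of $R$ with largest $U_{\max}$.

- If the step is Greedy, break ties so that $T$ contains the selected point.
- If Grow selects $v$, then (2) gives $U_{\max}(v)\ge U_{\exp}(v)>U_{\max}^r$, so $v\in T$.
- If Shrink discards $v$, then (2) gives $U_{\max}(v)<U_{\exp}^r\le U_{\max}^r$, so $v\notin T$.

In each case $B$ is also a completion of the next state. The initial state has the completion $S^*$, so every state has one. Thus $0\le r\le|R|$ throughout, every step is well defined, and the output has exactly $k$ points.

**The potential does not decrease.** Let $G$ be the set selected in the step, with $G=\emptyset$ for Shrink. Since $B$ survives, $w(v,B)\le w(v,V)$ and (1) give

$$\Phi_{\text{next}}\ \ge\ F(A\cup G,B)\ =\ \Phi+\sum_{v\in G}\big(u(v)-w(v,B)\big)\ \ge\ \Phi+\frac{u(G)}{\gamma}.$$

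Initially $\Phi\ge F(\emptyset,S^*)=u(S^*)$. At the end the only completion is $S$, so $\Phi=F(S,S)=2f(S)$. Summing over the steps and using $u\ge f$ yields

$$2f(S)\ \ge\ u(S^*)+\frac{u(S)}{\gamma}\ \ge\ f(S^*)+\frac{f(S)}{\gamma}.$$

Hence $(2-1/\gamma)f(S)\ge f(S^*)$. ∎

## C Worst-Case Sampling

Let $k\ge2$, $\gamma>1$ and $0<\varepsilon<1$. Take a clique $C$ of $k$ points of utility $1$, with $w=(1-1/\gamma)/(k-1)$ on each edge. Add $k$ isolated points of utility $1-\varepsilon$. This instance satisfies (1).

Suppose all samples in the first Shrink step are empty, which has positive probability when $p<1$. Then $U_{\exp}^k=1$, all isolated points are discarded, and the output is $C$. We have $f(C)=k(1+1/\gamma)/2$ and $f(S^*)\ge k(1-\varepsilon)$. Letting $\varepsilon\to0$ shows that no factor above $(1+1/\gamma)/2$ holds for all samples.
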